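\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{cite}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setM}{\mathscr{M}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short proof of exponential convergence of matrix products\\ with alternating factors from two sets of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that every sequence of matrices $A_i\in\setA$ can be matched with matrices $B_i\in\setB$ so that $A_nB_n\cdots A_1B_1\to0$. Kozyakin proved that the $B_i$ can then be chosen to give $\|A_nB_n\cdots A_1B_1\|\le C\lambda^n$, with the same $C>0$ and $\lambda\in(0,1)$ for all sequences. We give a short direct proof in which a single increasing open cover supplies both constants. It needs no bound on the time required for contraction, no bound on the individual factors, and no auxiliary lemma. It applies to any compact set $\setA$ and an arbitrary set $\setB$.
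\end{abstract}

\section{Introduction}

Let $\setM(p,q)$ stand for the space of real $p\times q$ matrices with its usual topology. Throughout, $\setA\subset\setM(N,M)$ and $\setB\subset\setM(M,N)$ are nonempty, and $\setA$ is compact, for instance finite. Our subject is the rate at which the products
\begin{equation}\label{E:prod}
A_nB_n\cdots A_1B_1,\qquad A_i\in\setA,\ B_i\in\setB,
\end{equation}
can be driven to zero when the $A_i$ are prescribed and the $B_i$ are at our disposal. These products are the transition matrices of the switching system $x(n)=A_nB_nx(n-1)$, where $A_n$ is a disturbance and $B_n$ is a control.

In the absence of control, it is classical that decay of the products along every sequence forces uniform exponential decay \cite{Koz90,DL92,BW92,Gur95}. Kozyakin \cite[Theorem~2]{Koz18} extended this to the products~\eqref{E:prod}. His proof has four steps.
\begin{enumerate}
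\item A compactness argument by contradiction shows that the norm can always be brought below~$1$ within a bounded time $k_*$.
\item Finiteness of the sets improves the bound $1$ to a uniform $\mu<1$.
\item Contracting blocks are joined into an infinite sequence.
\item The number of complete blocks before time $n$ is bounded below, the incomplete block is estimated through $k_*$ and $\max\|AB\|$, and $C$ and $\lambda$ are computed from these data.
\end{enumerate}
One could instead apply the weighted K\"onig lemma of M\'at\'e \cite{Mate98}, extended in \cite{Jach09,TG14}, to the submultiplicative function $\min_{B_i}\|A_nB_n\cdots A_1B_1\|$. This only moves the work elsewhere. The proof of that lemma in \cite{TG14} also passes through a bounded time, a uniform gap and a remainder estimate, and a single sequence $\{B_n\}$ serving all $n$ would still have to be built.

The proof below replaces steps 1, 2 and 4 by one use of compactness, which selects the rate $\lambda$ rather than the time $k_*$. The point is to put the desired estimate, with $C=1/(1-\lambda)$, into the definition of a block. As $\lambda\to1$, all that remains of this definition is the requirement that the whole block have norm less than~$1$, and this the hypothesis provides.

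Several ingredients are not new. Compactness of the sequence space and the joining of blocks are taken from \cite{Koz18}. Comparing a block of length $k$ with $\lambda^k$ is an old device, used for the joint spectral radius \cite{DL92,TG14} and in Fenichel's uniformity lemma \cite{Fen71}. An increasing cover of the sequence space by closed sets, combined with Baire's theorem, is used in \cite{Koz26} for the related boundedness problem. Our contribution is the one-parameter open condition that also controls the products inside a block.

\section{Path-Dependent Stabilizability}

Fix a submultiplicative norm on $\setM(N,N)$, so that $\|XY\|\le\|X\|\,\|Y\|$. Passing to any other norm affects only the constant $C$ in Theorem~\ref{T:main}. Let $\setA^\infty$ be the space of all sequences $\{A_n\in\setA\}$ with the product topology. It is compact by Tikhonov's theorem, which is the only result we use without proof.

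\begin{definition}[\cite{Koz18}]
The products~\eqref{E:prod} are \emph{path-dependent stabilizable} if every $\{A_n\}\in\setA^\infty$ admits a sequence $\{B_n\in\setB\}$ with $\|A_nB_n\cdots A_1B_1\|\to0$.
\end{definition}

For finite $\setA$ and $\setB$, the next statement is the main theorem of \cite{Koz18}. For $\setB=\{I\}$ it is the classical result recalled above.

\begin{theorem}\label{T:main}
If the products~\eqref{E:prod} are path-dependent stabilizable, then there are $C>0$ and $\lambda\in(0,1)$ such that every $\{A_n\}\in\setA^\infty$ admits a sequence $\{B_n\in\setB\}$ with
\begin{equation}\label{E:exp}
\|A_nB_n\cdots A_1B_1\|\le C\lambda^n\qquad\text{for all } n\ge1.
\end{equation}
\end{theorem}

\begin{proof}
For $\lambda\in(0,1)$, call a string of $k\ge1$ pairs $(A_1,B_1),\dots,(A_k,B_k)$ from $\setA\times\setB$ a \emph{$\lambda$-block} if
\begin{align}
\|A_kB_k\cdots A_1B_1\|&<\lambda^k,\label{E:end}\\
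\|A_jB_j\cdots A_1B_1\|&<\frac{\lambda^j}{1-\lambda},\qquad j=1,\dots,k.\label{E:inside}
\end{align}
Let $U_\lambda$ consist of those $\{A_n\}\in\setA^\infty$ for which some initial segment $A_1,\dots,A_k$ forms a $\lambda$-block with some $B_1,\dots,B_k\in\setB$.

Each $U_\lambda$ is open, because for fixed $k$ and $B_1,\dots,B_k$ these finitely many strict inequalities survive small changes of $A_1,\dots,A_k$. The sets $U_\lambda$ increase with $\lambda$, because the right-hand sides do. They cover $\setA^\infty$: by hypothesis every $\{A_n\}$ admits $k$ and $B_1,\dots,B_k$ with $\|A_kB_k\cdots A_1B_1\|<1$, and this string is a $\lambda$-block for $\lambda$ near~$1$, since the right-hand sides of \eqref{E:end} and \eqref{E:inside} tend to $1$ and $\infty$ respectively. By compactness, $U_\lambda=\setA^\infty$ for some $\lambda$, which we fix.

Given $\{A_n\}$, choose $B_1,\dots,B_k$ that turn an initial segment into a $\lambda$-block. The rest of the sequence also lies in $\setA^\infty=U_\lambda$, so we can repeat this indefinitely. This defines $\{B_n\}$ and divides the pairs $(A_n,B_n)$ into consecutive $\lambda$-blocks. For $n\ge1$, apply \eqref{E:inside} to the block containing the $n$th pair, and \eqref{E:end} to each earlier block. If the earlier blocks have total length $m\ge0$, we get
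\[
\|A_nB_n\cdots A_1B_1\|\le\frac{\lambda^{n-m}}{1-\lambda}\cdot\lambda^m=\frac{\lambda^n}{1-\lambda}.\qedhere
\]
\end{proof}

\section{Path-Independent Stabilizability}

The second result of \cite{Koz18} concerns one periodic control that works against all disturbances. It is derived there from the classical theorem and a second remainder estimate. The argument above gives it directly.

\begin{definition}[\cite{Koz18}]
The products~\eqref{E:prod} are \emph{path-independent periodically stabilizable} by $\{\bar B_n\in\setB\}$ if this sequence is periodic and $\|A_n\bar B_n\cdots A_1\bar B_1\|\to0$ for every $\{A_n\}\in\setA^\infty$.
\end{definition}

\begin{theorem}\label{T:per}
If the products~\eqref{E:prod} are path-independent periodically stabilizable by $\{\bar B_n\}$, then there are $C>0$ and $\lambda\in(0,1)$ such that \eqref{E:exp} holds with $B_n=\bar B_n$ for every $\{A_n\}\in\setA^\infty$.
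\end{theorem}

\begin{proof}
Let $p$ be the period. In the definition of $U_\lambda$, allow only those blocks for which $p$ divides $k$ and $B_i=\bar B_i$ for $i\le k$. The sets $U_\lambda$ are still open and increasing. They still cover $\setA^\infty$, since for each $\{A_n\}$ we have $\|A_k\bar B_k\cdots A_1\bar B_1\|<1$ when $k$ is a large multiple of $p$. The proof of Theorem~\ref{T:main} therefore applies, and by periodicity the sequence $\{B_n\}$ it produces is $\{\bar B_n\}$.
\end{proof}

\section{Remarks and Open Questions}

The extensions stated in \cite[Section~4]{Koz18} require no further work.

\begin{remark}\label{R:weak}
Stabilizability entered the proof of Theorem~\ref{T:main} only in showing that the sets $U_\lambda$ cover $\setA^\infty$. The conclusion therefore holds as soon as every $\{A_n\}\in\setA^\infty$ admits $k\ge1$ and $B_1,\dots,B_k\in\setB$ with $\|A_kB_k\cdots A_1B_1\|<1$.
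\end{remark}

\begin{remark}
The case of compact $\setA$ and $\setB$, stated without proof in \cite{Koz18}, is contained in Theorems~\ref{T:main} and~\ref{T:per}, where $\setB$ need not even be bounded. The proofs also apply unchanged to complex matrices, and to bounded operators between normed spaces when $\setA$ is compact in the operator norm.
\end{remark}

\begin{remark}
Tying $C$ to $\lambda$ does not restrict the rates that can be obtained. For finite $\setA$ and $\setB$, consider the lower minimax joint spectral radius of \cite{Koz17},
\[
\mu(\setA,\setB)=\lim_{n\to\infty}\max_{A_i\in\setA}\min_{B_i\in\setB}\|A_nB_n\cdots A_1B_1\|^{1/n}.
\]
Clearly \eqref{E:exp} forces $\lambda\ge\mu(\setA,\setB)$. Conversely, for any $r>\mu(\setA,\setB)$ the sets $r^{-1}\setA$ and $\setB$ satisfy the condition of Remark~\ref{R:weak}. Scaling back gives \eqref{E:exp} with $r$ in place of $\lambda$.
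\end{remark}

We do not settle the two questions posed in \cite{Koz18}. The first asks whether the existence of a path-independent stabilizing sequence, not necessarily periodic, implies the existence of one with a uniform exponential rate. Our construction restarts the control at times that depend on $\{A_n\}$, so without periodicity it need not preserve path independence. The second asks for an analogue of Theorem~\ref{T:main} with boundedness in place of convergence, and partial answers are given in \cite{Koz20,Koz26}. In that setting there may be no product of norm less than~$1$, so the sets $U_\lambda$ may all be empty.

\end{document}
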